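# Bridging under Unobserved Conduct: The Variation That Identifies Market Power Breaks Parallel Trends in Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combining difference-in-differences (DiD) with a structural model requires prices to move in parallel and demand to rotate, so that conduct is identified. We show that these requirements conflict when markets differ in conduct. First, for arbitrary analytic demand and cost, rotation rules out parallel trends in every transformation of price. Among all functions of price and quantity, only log quantity survives, and only with flat marginal cost and constant pass-through. Second, for additive cost shocks, we find all models with rotation in which some transformation of price has the finite factor structure behind synthetic DiD. There are exactly three families. With sloped marginal cost, neither the linear nor the log-linear model has such a structure.

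## 1 Introduction

Merger retrospectives are a main source of evidence on whether merger control works. They are asked to measure a merger's effect on prices and to explain it by changes in costs and conduct. DiD serves the first purpose, and structural estimation the second. Aryal, Chattopadhyaya and Ciliberto (2025), henceforth ACC, connect the two. Their First Bridge obtains DiD as the reduced form of an oligopoly model. Their Second Bridge uses synthetic DiD weights, justified by a factor model for prices, in structural estimation.

Their two specifications behave in opposite ways. In the linear model, the change in conduct is identified, but differences in pre-merger conduct break parallel trends. In the log-linear model, parallel trends survive such differences, but conduct cannot be separated from efficiency. In both, the level of conduct becomes identified once the slope of demand varies.

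We ask whether a researcher can have both properties. Is there any demand system, cost function and outcome for which conduct is identified and the quasi-experimental design is immune to differences in conduct? The question matters because treated markets are selected by their market structure, so their conduct is likely to differ from that of the controls.

For DiD in prices, the answer is no. If demand rotates, then for almost every pair of conduct levels, some common shock leaves the control market's price and quantity unchanged but moves the treated market's price. DiD then reports a spurious merger effect in levels, in logs and in every other monotone scale. Allowing any function of price and quantity as the outcome produces a single exception, which is log quantity in one family of models (Theorem 3.1).

Synthetic methods need less than parallel trends, so we next study factor models with any finite number of factors. When only costs fluctuate, a factor model exists only if DiD is already valid for some outcome (Theorem 4.1). When demand rotates, factor models do extend DiD, and for additive cost shocks we list every case in which they do (Theorem 4.2).

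Our paper contributes to work on the economic content of parallel trends. Simpson and Schmidt (2008) caution that common shocks can affect treated and control prices differently, and ACC's Lemmas 1 and 2 make the role of conduct precise for two specifications. Roth and Sant'Anna (2023) characterize when parallel trends holds in every scale, whereas we characterize when an oligopoly model allows it in even one. Other studies consider selection (Ghanem, Sant'Anna and Wüthrich, 2022), dynamic choice (Marx, Tamer and Tang, 2024) and spillovers (Minton and Mulligan, 2024). Shi et al. (2022) derive the factor model from aggregation over individuals, rather than from equilibrium. Identification by rotation is due to Bresnahan (1982) and Lau (1982), and Matsumura and Otani (2026) correct Lau's characterization. To our knowledge, neither the conflict between rotation and parallel trends nor the classification of factor structures has appeared before.

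## 2 Demand and Supply

We use ACC's homogeneous-goods model without its functional forms. Let $x=\log Q$. Inverse demand is $P=f(x,z)$, where $z$ is a vector of demand shocks. Write
$$h=f_x=Q\,\partial P/\partial Q,\qquad K=f_{xx}.$$
Marginal cost is $c(x,w)$, where $w$ is a cost shock. A market with conduct $\lambda$ in state $s=(z,w)$ satisfies
$$f(x,z)+\lambda h(x,z)=c(x,w).\tag{1}$$
All outcomes below are outcomes without a merger.

**Assumption 1 (Regularity).** $X$, $W$ and $\Lambda$ are open intervals, and $Z$ is open and connected. The functions $f$ and $c$ are real analytic on $X\times Z$ and $X\times W$, with $h<0$ and $c_w>0$. Equation (1) has a real-analytic solution $x(\lambda,s)\in X$ on $\Lambda\times Z\times W$, along which $\Delta:=c_x-h-\lambda K>0$.

We maintain Assumption 1 throughout. The last inequality says that marginal cost cuts perceived marginal revenue from below. Differentiating (1) gives
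$$x_\lambda=h/\Delta,\qquad P_\lambda=h^2/\Delta,\qquad x_w=-c_w/\Delta.\tag{2}$$

ACC's *linear model* has $P=A+Q/\alpha_1$ and $c=w+\theta_1Q$. Their *log-linear model* has $P=AQ^{1/\alpha_1}$ and $c=wQ^{\theta_1}$.

### 2.1 Identification

**Assumption 2 (Demand Rotation).** At some $(x,z)$, the Jacobian of $z\mapsto(f(x,z),h(x,z))$ has rank two.

Thus the height and slope of demand can move separately. This is the continuous version of the condition in ACC's Proposition 1(iii), and it is what identifies conduct when marginal cost is unrestricted.

We recall the Bresnahan–Lau argument. If $(\lambda,c)$ and $(\tilde\lambda,\tilde c)$ generate the same equilibria, then $(\lambda-\tilde\lambda)h=c-\tilde c$. Rotation changes $h$ while $x$ and $w$ stay fixed, so $\lambda=\tilde\lambda$. Without rotation, wherever $z$ shifts $f+\lambda h$, we can locally write $h=H(x,f+\lambda h)$. The cost function $\tilde c=c+(\tilde\lambda-\lambda)H(x,c)$ then rationalizes any nearby $\tilde\lambda$.

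### 2.2 Quasi-Experimental Designs

An *outcome* is a nonconstant real-analytic function $G(x,P)$ on $X\times f(X\times Z)$. We write $Y(\lambda,s)$ for its equilibrium value. A *scale of price* is an outcome of the form $g(P)$.

**Definition 2.1.** An outcome satisfies *conduct-robust parallel trends* if $Y(\lambda,s)=a(\lambda)+b(s)$. It has a *finite factor structure* if $Y(\lambda,s)=\sum_{i=1}^r a_i(\lambda)b_i(s)$ for some finite $r$.

These definitions describe the most favorable case for the designs, in which all markets face identical shocks and differ only in conduct. The first property is necessary and sufficient for DiD to be unbiased for all conduct levels and all such shocks. The second underlies synthetic control and synthetic DiD (Abadie, Diamond and Hainmueller, 2010; Arkhangelsky et al., 2021). Linear adjustment for demand and cost shifters changes neither property.

By analyticity, either property holds on $\Lambda$ once it holds on a set with an accumulation point in $\Lambda$. For the second property, apply this to the minors of $(Y(\lambda_i,s_j))$. Hence, if $0\in\Lambda$, it suffices to consider Cournot markets, for which $\lambda=1/n$. Also, without a finite factor structure, a finite donor pool can reproduce $Y(\lambda,\cdot)$ exactly only for a discrete set of $\lambda$.

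## 3 First Bridge: Parallel Trends under Demand Rotation

We begin with an example. Let $P=A-BQ$ and $c=w$. Suppose $(A,B,w)$ moves from $(400,1,100)$ to $(460,1.25,85)$ in every market, and no merger occurs.

| Market | Conduct | Price before | Price after | Quantity (both dates) |
|---|---|---|---|---|
| Control | 1/4 | 160 | 160 | 240 |
| Treated | 1/2 | 200 | 210 | 200 |
| Monopoly | 1 | 250 | 272.5 | 150 |

Nothing observable changes in the control market, so DiD finds a price increase in every increasing scale. DiD in log quantity correctly finds no effect. The next theorem shows that the failure is general and that the success is special.

**Theorem 3.1 (Rotation and Parallel Trends).** *Suppose Assumption 2 holds, and let $Y$ be any outcome.*

*(i) For almost every $(\lambda_C,\lambda_T)\in\Lambda^2$ there are states $s,s'$ that give the same price and quantity under $\lambda_C$, while $Y(\lambda_T,s)\ne Y(\lambda_T,s')$. The only possible exception is when $Y$ depends on quantity alone, $c_x\equiv0$, and $f=A(z)+B(z)F(x)$ for some function $F$.*

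*(ii) $Y$ satisfies conduct-robust parallel trends if and only if $Y$ is affine in $\log Q$, $c_x\equiv 0$, and, for a constant $\kappa$,*
$$P=A(z)+B(z)\frac{Q^\kappa-1}{\kappa},\tag{3}$$
*where the fraction means $\log Q$ if $\kappa=0$.*

The proofs for this section are in Appendix A. Price never falls under the exception in part (i). Exchanging $s$ and $s'$ shows that the spurious effect can have either sign. The result also covers nonlinear rules: no function of the control market's price and quantity recovers the treated market's price.

The family (3) is the constant pass-through class of Bulow and Pfleiderer (1983), used to study conduct by Genesove and Mullin (1998). It contains linear, exponential and isoelastic demand.

**Size of the violation.** For markets with similar conduct, the pre-merger price gap is $P_\lambda(\lambda_T-\lambda_C)$ to first order. The growth rate of $P_\lambda$ therefore measures DiD bias as a share of that gap. It has a lower bound that does not depend on functional form.

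**Proposition 1.** *Let $c=c_0(x)+w$ with $c_0'\ge0$. Fix $(x,z)$ and a direction of change in $z$ along which $f$ is stationary and $\log|h|$ rises at unit rate. Let $0\le\lambda_1<\lambda_2$ be conduct levels at which $x$ is the equilibrium for some cost shocks. For each, adjust the cost shock to keep the equilibrium at $x$. Let $e_i$ be the resulting growth rate of $P_\lambda$, and let $\rho_i=P_w$ be pass-through. Then*
$$\max\left\{\frac{|e_1|}{\rho_1},\frac{|e_2|}{\rho_2}\right\}\ge\frac{\lambda_2-\lambda_1}{\lambda_2+\lambda_1},$$
*and the constant is sharp.*

For five-firm Cournot and duopoly, the bound is $3/7$. Demand curvature can remove the first-order bias at one conduct level, but not at two.

**Additive demand shocks.** In ACC's general model, both shocks enter additively. In that case rotation is not needed for the failure, and their Lemma 1(ii) extends to all functional forms and scales.

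**Proposition 2.** *Let demand be $Q=D(P)+z$, with $z$ scalar, and let $c=c_0(x)+w$. Then no scale of price satisfies conduct-robust parallel trends.*

## 4 Second Bridge: Factor Structure of Equilibrium Prices

In the example, weights of $5/9$ on the control market and $4/9$ on the monopoly reproduce the treated price at both dates. A synthetic control can therefore succeed where every DiD in prices fails. We now determine how far this goes.

### 4.1 Cost Shocks

First hold $z$ fixed. Let $c=c_0(x)+wc_1(x)$ with $c_1>0$, which covers additive and multiplicative shocks. Define $y=(f-c_0)/c_1$ and $m=h/c_1$. Equation (1) becomes
$$y(x)+\lambda m(x)=w.\tag{4}$$
With $z$ fixed, we take outcomes to be nonconstant analytic functions of $x$.

**Theorem 4.1 (Factor Structure with Fixed Demand).** *The following are equivalent.*

*(a) Some outcome has a finite factor structure on $\Lambda\times W$.*

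*(b) Some outcome satisfies conduct-robust parallel trends on $\Lambda\times W$.*

*(c) The functions $1$, $y$ and $m$ are linearly dependent.*

The proofs for this section are in Appendix B. By (4), the curves of constant output are straight lines in the $(\lambda,w)$ plane. Condition (c) says that these lines are concurrent or parallel. The equivalence of (b) and (c) is a special case of the Graf–Sauer (1924) theorem on webs of lines. The new implication is from (a) to (c). If the lines have a curved envelope, the equilibrium develops a square-root singularity there, and no finite sum of products can reproduce it. The argument applies even if the envelope lies far outside the range of economically meaningful conduct.

With flat marginal cost, (c) says that $h$ is affine in $P$, which is again constant pass-through. Logit and probit demand therefore generate infinitely many factors in every scale, even with a single cost shock.

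### 4.2 Demand Rotation

We now let demand vary, and keep the additive cost shock of ACC's general model.

**Theorem 4.2 (Classification of Factor Structures).** *Suppose Assumption 2 holds and $c=c_0(x)+w$. A scale $g(P)$ has a finite factor structure if and only if one of the following holds.*

| | Inverse demand | Marginal cost $c_0$ | Scale $g$ |
|---|---|---|---|
| (A) | $A(z)+B(z)Q^{\kappa}$, with $\kappa\neq0$ fixed | constant | polynomial in $P$ |
| (B) | $\bar P+B(z)Q^{\kappa(z)}$, with $\bar P$ fixed | constant | polynomial in $1/(P-\bar P)$ |
| (C) | $A(z)+B(z)\log Q$ | $\theta_0+\theta_1\log Q$ | polynomial in $P$ |

*A polynomial of degree $d$ gives at most $d+1$ factors.*

Sufficiency follows by solving (1). Absorbing the constant in $c_0$ into $w$, the three cases give
$$P=A+\frac{w-A}{1+\kappa\lambda},\qquad \frac1{P-\bar P}=\frac{1+\kappa(z)\lambda}{w-\bar P},\qquad P=A+B\,\frac{A-w+\lambda B}{\theta_1-B}.\tag{5}$$
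Each expression has the form $b_0(s)+\ell(\lambda)b_1(s)$ with $\ell$ monotone. Any two donors whose conduct brackets that of the treated market thus provide an exact synthetic control with convex weights.

The substance of the theorem is that the list is complete, although the scale and the number of factors are unrestricted. In particular, exponential demand with logarithmic cost is the only case in which marginal cost slopes.

**Corollary 1.** *(i) Under the conditions of Theorem 4.2, log price has no finite factor structure.*

*(ii) In the linear or log-linear model, let $\theta_1\ne0$ and let $(A,\alpha_1)$ vary over an open set. Then no scale of price has a finite factor structure.*

The list in Theorem 4.2 is specific to additive cost shocks, and we do not give its multiplicative counterpart. For example, let $c=wQ$ and take $P=AQ-BQ^2$ on its decreasing part. Price is then quadratic in $1/(1+2\lambda)$, so it has three factors.

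## 5 Implications for Merger Retrospectives

**Comparable conduct.** ACC assume common pre-merger conduct after their Lemma 2, so our results do not contradict theirs. Instead, they show that this assumption cannot be replaced by a better choice of functional form. The robustness of log prices in the log-linear model relies on a fixed elasticity. It is lost under the variation that would separate conduct from efficiency.

**Quantity as an outcome.** In the linear model with a fixed slope,
$$\log Q=\log\{-\alpha_1(A-w)\}-\log(1-\alpha_1\theta_1+\lambda).$$
DiD in log quantity is therefore robust to conduct in the very model in which DiD in prices is not. By Theorem 3.1, it remains robust under rotation exactly when $\theta_1=0$. If the merger leaves demand unchanged, its effects on price and quantity in any market have opposite signs. DiD in log passengers is thus a natural companion to DiD in fares.

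**Rich donor pools.** Since $P_\lambda>0$, markets keep their price ranks under common shocks. Controls whose prices bracket the treated price before the merger also bracket its counterfactual. If their conduct spans that of the treated markets, the changes-in-changes method of Athey and Imbens (2006) applies. Smooth models can also be well approximated by factor models (Agarwal et al., 2021). Section 4 concerns exact structure, and does not imply that the approximation error of synthetic DiD is large.

## 6 Conclusion

When markets differ in conduct, the demand variation that identifies conduct is incompatible with parallel trends in prices. Log quantity escapes this conflict in one family of models. With additive cost shocks, factor models for prices escape it in three. Elsewhere, a retrospective that uses both approaches needs controls with comparable conduct or a donor pool that spans it. Our results concern homogeneous goods and analytic primitives, and differentiated products remain open.

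# Appendix

## A Proofs for First Bridge

**Coordinates.** Since $x_w\neq0$, we may replace $w$ by $x$ as a local coordinate on $\Lambda\times Z\times W$. By analyticity, the rank condition in Assumption 2 holds on a dense open subset of $X\times Z$. Near a suitable point we may therefore replace two components of $z$ by $(P,h)$.

This gives coordinates $(\lambda,x,P,h,\zeta)$ on an open box, where $\zeta$ collects any remaining components of $z$. In these coordinates $K$ does not depend on $\lambda$. We shrink the box as needed. Analytic identities among the primitives that hold on the box extend to their connected domains.

### Proof of Theorem 3.1

*Step 1: Reduction.* Consider the Jacobian of
$$s\mapsto\big(x(\lambda_C,s),\,P(\lambda_C,s),\,Y(\lambda_T,s)\big).$$
Its $3\times3$ minors are analytic in $(\lambda_C,\lambda_T,s)$. If one is not identically zero, then for almost every $(\lambda_C,\lambda_T)$ the map is a submersion at some $s$. We can then change its third component while fixing the first two, as part (i) requires.

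Suppose instead that all the minors vanish identically. In the box, with $\lambda=\lambda_C$, the value $Y(\lambda_T,s)$ is then independent of $(h,\zeta)$. Differentiating in $\lambda_T$ at $\lambda_T=\lambda_C$ shows that $Y_\lambda$ and $Y_{\lambda\lambda}$ depend only on $(\lambda,x,P)$.

*Step 2: Cost and outcome.* Since $c_w>0$, we can write $c_x=S(x,c)$ for an analytic function $S(x,C)$. Shrink the box so that $\lambda\ne0$ and $G_x+hG_P\ne0$. Put $\Psi(\lambda,x,P)=1/Y_\lambda$. By (2), $Y_\lambda=(G_x+hG_P)h/\Delta$, so
$$S(x,P+\lambda h)=h+\lambda K+\Psi(\lambda,x,P)\,(G_xh+G_Ph^2).\tag{A.1}$$
Differentiate twice in the coordinate $\lambda$ and divide by $h$:
$$hS_{CC}(x,P+\lambda h)=\Psi_{\lambda\lambda}\,(G_x+G_Ph).$$
The right side is affine in $h$. Two derivatives in $h$ therefore give, with $C=P+\lambda h$,
$$2S_{CCC}(x,C)+(C-P)S_{CCCC}(x,C)=0.$$
Since $P$ can vary with $C$ fixed, $S_{CCC}=0$. Thus $S$ agrees on the box with a polynomial $\bar S$ in $C$. By (A.1), $\Psi$ agrees with a polynomial $\bar\Psi$ in $\lambda$.

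Equation (A.1) is now a polynomial identity in $\lambda$. We may evaluate it at $\lambda=0$, whether or not $0\in\Lambda$:
$$\bar S(x,P)=h+\bar\Psi(0,x,P)\,(G_xh+G_Ph^2).$$
Comparing powers of $h$ gives $\bar S(x,P)=0$, $\bar\Psi G_x=-1$ and $\bar\Psi G_P=0$. These hold for $P$ in an interval. Hence $c_x\equiv0$ and $G_P\equiv0$.

*Step 3: Demand.* Now $G=G(x)$, with $G'\ne0$ on the box. Let $k=K/h$, so that $x_\lambda=-1/(1+\lambda k)$. Since $Y_\lambda=G'x_\lambda$ is independent of $(h,\zeta)$, we have $k=k(x,P)$. Differentiating again along the equilibrium,
$$x_{\lambda\lambda}=\frac{k+\lambda(k_x+hk_P)x_\lambda}{(1+\lambda k)^2}.$$
Since $Y_{\lambda\lambda}=G''x_\lambda^2+G'x_{\lambda\lambda}$ is independent of $h$, we get $k_P=0$. So $f_{xx}/f_x$ does not depend on $z$, and $f=A(z)+B(z)F(x)$. This proves (i).

*Step 4: Parallel trends.* If $Y=a(\lambda)+b(s)$, then $Y(\lambda_T,s)$ differs by a constant from $G(x(\lambda_C,s),P(\lambda_C,s))$. The minors in Step 1 vanish, so Steps 2 and 3 apply. Moreover,
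$$\frac{1+\lambda k(x)}{G'(x)}=-\frac{1}{a'(\lambda)}$$
is independent of $x$ for every $\lambda$ in an interval. Hence $G'$ and $k$ are constant. Integrating $f_{xx}=\kappa f_x$ gives (3).

Conversely, (3) and $c_x\equiv0$ imply $x_\lambda=-1/(1+\kappa\lambda)$, which does not depend on $s$. ∎

### Proof of Proposition 1

Let a dot denote the derivative in the given direction at fixed $x$, so $\dot h=h$. We have $P_\lambda=h^2/\Delta$, $\rho=|h|/\Delta$ and $\Delta=c_0'-h-\lambda K$. Thus $e=2+(h+\lambda\dot K)/\Delta$, and
$$\frac e\rho=1+\frac{2c_0'}{|h|}+\lambda J,\qquad J:=\frac{\dot K-2K}{|h|}.$$
Since $J$ does not depend on $\lambda$,
$$\lambda_2\frac{e_1}{\rho_1}-\lambda_1\frac{e_2}{\rho_2}=(\lambda_2-\lambda_1)\left(1+\frac{2c_0'}{|h|}\right)\ge\lambda_2-\lambda_1.$$
The bound follows from the triangle inequality. Equality holds when $c_0'=0$ and $J=-2/(\lambda_1+\lambda_2)$, which is attainable because $\dot K$ is unrestricted. ∎

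### Proof of Proposition 2

Here $(\lambda,Q,P)$ are local coordinates. Where $g'\neq0$,
$$\frac1{Y_\lambda}=\frac{c_0'-h}{g'(P)h^2}-\lambda\,\frac{K}{g'(P)h^2}.$$
Parallel trends requires this to depend on $\lambda$ alone, so $K/(g'h^2)$ must be constant. But $h=Q/D'(P)$ gives
$$\frac K{h^2}=\frac{D'(P)}{Q}-\frac{D''(P)}{D'(P)},$$
which varies with $Q$ at fixed $P$. ∎

## B Proofs for Second Bridge

A finite factor structure means that
$$V:=\operatorname{span}\{Y(\cdot,s):s\in Z\times W\}$$
is finite-dimensional. Choosing a basis among these functions shows that the $a_i$ and $b_i$ can be taken analytic. We use the convention $(-1)!!=1$.

### Proof of Theorem 4.1

Let $N=y'+\lambda m'$. In equilibrium, $N=-\Delta/c_1\ne0$.

*(c) implies (b).* If $m$ is constant, the outcome $y=w-\lambda m$ is additive. Otherwise $y+\lambda^*m=w^*$ for some constants $\lambda^*$ and $w^*$. Then
$$(\lambda-\lambda^*)\,m=w-w^*,\qquad N=(\lambda-\lambda^*)\,m'.\tag{B.1}$$
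Hence $\lambda^*\notin\Lambda$ and $w^*\notin W$, and the outcome $\log|m|$ is additive.

*(b) implies (a).* This is immediate.

*(a) implies (c).* Let $Y=\gamma(x)$ have $r$ factors. Then
$$\det\big(\partial_\lambda^i\partial_w^{j+1}Y\big)_{i,j=0}^r=0,\tag{B.2}$$
because the matrix is a sum of $r$ matrices of rank at most one. Such determinant tests go back to Stéphanos (1904).

Suppose (c) fails. Then $y'$ and $m'$ are linearly independent analytic functions, so their Wronskian is not identically zero. Choose an equilibrium value of $x$ at which $m'$, $\gamma'$ and $b:=y''-y'm''/m'$ are all nonzero.

In the coordinates $(\lambda,x)$, the two derivatives in (B.2) are
$$\partial_w=N^{-1}\partial_x,\qquad \partial_\lambda|_w=\partial_\lambda-mN^{-1}\partial_x.$$
Also, $N_\lambda=m'$ and $N_x=b+(m''/m')N$. For $l\geq1$, the operator $\partial_w$ therefore sends a term $a(x)N^{-l}$ to $-l\,ab\,N^{-l-2}$ plus lower powers of $1/N$. The operator $\partial_\lambda|_w$ gives $-m$ times the same leading term.

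Start from $\partial_wY=\gamma'/N$. By induction, entry $(i,j)$ of (B.2) is a polynomial in $1/N$ with leading term
$$(2i+2j-1)!!\;(-m)^i(-b)^{i+j}\,\gamma'\,N^{-2i-2j-1}.$$
The determinant is thus a polynomial in $1/N$. Its coefficient on $N^{-(r+1)(2r+1)}$ is a nonzero multiple of
$$\det\big((2i+2j-1)!!\big)_{i,j=0}^r.$$
This last matrix is the Gram matrix of $1,\xi^2,\dots,\xi^{2r}$ for a standard normal $\xi$, so it is positive definite.

The determinant in (B.2) is therefore a nonzero polynomial in $1/N$. Yet, with $x$ fixed, it vanishes as $\lambda$, and hence $N$, ranges over an interval. This is a contradiction. ∎

### A Lemma on Varying Demand

The next lemma restricts the outcome when $\lambda^*$ in (B.1) changes with $z$. Its first step is the classical Levi-Civita argument for finite-dimensional invariant spaces.

**Lemma 1.** *Let $c=c_0+wc_1$, and let $Y=G(x,P)$ have a finite factor structure on $\Lambda\times Z\times W$. There are an integer $n$ and a finite set $E$ with the following property. If demand curve $z$ satisfies $y+\lambda^*m=w^*$ with $\lambda^*\notin E$, then $G(x,f(x,z))$ is a polynomial of degree at most $n$ in $1/m(x,z)$.*

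*Proof.* By (B.1), $m'\ne0$ on the interval of equilibrium values of $x$. On that interval $G=\phi(1/m)$ for an analytic function $\phi$. Hence
$$Y=\phi\big(t(\lambda-\lambda^*)\big),\qquad t=1/(w-w^*).$$
As $t$ varies, these functions of $\lambda$ span a subspace $V_z$ of $V$. It is invariant under $(\lambda-\lambda^*)\partial_\lambda$, which acts on them as $t\partial_t$. Each $v\in V_z$ therefore solves an Euler equation
$$p\big((\lambda-\lambda^*)\partial_\lambda\big)v=0$$
for a nonzero polynomial $p$. Consequently $v$ continues analytically along every path in $\mathbb C\setminus\{\lambda^*\}$. If some continuation is holomorphic at $\lambda^*$, its power series contains only exponents that are roots of $p$, so $v$ is a polynomial.

It follows that nonpolynomial functions attached to distinct values of $\lambda^*$ are linearly independent. Indeed, continue a linear relation toward one of these values, along a path avoiding the rest. All the other terms are holomorphic there, so the remaining coefficient must be zero.

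At most $\dim V$ values of $\lambda^*$ thus admit a nonpolynomial $v$. Let $E$ be this set. Finally, the polynomials in the finite-dimensional space $V$ have bounded degree. ∎

### Proof of Theorem 4.2

Sufficiency and the bound on the number of factors follow from (5). For necessity, use the box from Appendix A, and let $U$ be the open set of $z$ that occur in it. Write
$$\tau(x)=c_0'(x),\qquad \delta=h-\tau,$$
and shrink the box so that $\delta\ne0$ and $g'\neq0$.

By Theorem 4.1, the functions $1$, $f-c_0$ and $h$ are linearly dependent for each $z$. Differentiating in $x$ and using $\delta\neq0$ gives
$$K=-\sigma(z)\,\delta\qquad\text{on }X\times U,\tag{B.3}$$
with $\sigma$ analytic. If $\sigma\ne0$, this means
$$f+h/\sigma=c_0+w^*(z),\tag{B.4}$$
so $\lambda^*=1/\sigma$. We distinguish constant from nonconstant $\sigma$.

**Step 1: Constant $\sigma$.** By (B.3), $\Delta=-(1-\lambda\sigma)\delta$. Define
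$$L=-(1-\lambda\sigma)\partial_\lambda,\qquad \mathcal D=\frac h\delta\,\big(\partial_x+h\partial_P-\sigma\delta\,\partial_h\big),$$
where $L$ acts at fixed $s$. By (2), $L^jY=\mathcal D^jg$ for every $j$.

Fix a value $\lambda_0$ in the box. The functionals $v\mapsto(L^jv)(\lambda_0)$, for $j\geq1$, are linearly dependent on $V$. So for some $n\ge1$ and constants $a_j$,
$$\mathcal D^ng+\sum_{j=1}^{n-1}a_j\mathcal D^jg=0\tag{B.5}$$
on an open set of $(x,P,h)$. Each term is rational in $h$. The identity therefore holds as an identity of rational functions, and we may inspect its poles.

As $h\to\infty$, induction gives $\mathcal D^jg=g^{(j)}(P)h^j+O(h^{j-1})$. Hence $g^{(n)}=0$, and $g$ is a polynomial.

Next consider $\delta\to0$. In the coordinates $(x,P,\delta)$,
$$\mathcal D=\frac{\tau+\delta}{\delta}\Big(\partial_x+(\tau+\delta)\partial_P-(\tau'+\sigma\delta)\partial_\delta\Big).$$
Where $\tau\tau'\ne0$, the leading term of $\mathcal D^jg$ is
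$$(2j-3)!!\,\tau^2g'\,(\tau\tau')^{j-1}\,\delta^{1-2j}.$$
The pole of $\mathcal D^ng$ then cannot cancel in (B.5). So $\tau\tau'\equiv0$, and $\tau$ is constant.

With $\tau$ constant, $\mathcal D^jg$ has a pole of order at most $j$, and its coefficient on $\delta^{-j}$ is
$$\tau^j\prod_{l=0}^{j-1}(\tau\partial_P+l\sigma)\,g.$$
Suppose $\tau\sigma\neq0$. The factor with $l=0$ turns $g$ into the nonzero polynomial $\tau g'$. Every other factor is injective on polynomials. This again contradicts (B.5), so $\tau\sigma=0$.

If $\sigma=0$, then $K=0$ and we have case (C). If $\sigma\ne0$, then $\tau=0$ and $K=-\sigma h$, which is case (A) with $\kappa=-\sigma$.

**Step 2: Nonconstant $\sigma$ and flat cost.** From now on $\sigma$ is nonconstant. Shrink the box so that $\sigma\ne0$, $d\sigma\ne0$ and $1/\sigma\notin E$. By Lemma 1, for each $z\in U$,
$$g(f)=\phi_z(1/h),\qquad \phi_z\text{ a polynomial with }1\le\deg\phi_z\le n.\tag{B.6}$$

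Suppose $c_0$ is constant. Then (B.4) gives $h=-\sigma(f-\bar P(z))$ for some $\bar P(z)$. By (B.6), $g$ is a nonconstant polynomial in $1/(P-\bar P(z))$. Thus $g$ is rational with a single pole, and $\bar P(z)$ must equal that pole for every $z\in U$. The identity $K(f-\bar P)=h^2$ extends to $X\times Z$ and integrates to case (B).

It remains to exclude the case in which both $\sigma$ and $c_0$ are nonconstant. Steps 3–5 do so.

**Step 3: The scale is rational.** Fix $(x_0,P_0)$ in the box and let $p=P-P_0$. For $(\epsilon,\beta)\in\mathbb C^2$, define power series $\xi(p)$, $\eta(p)$ and $v(p)$ by $\xi(0)=\eta(0)=0$ and
$$\xi'=\frac{\epsilon}{1-\beta\eta},\qquad \eta'=1-\frac{\epsilon\,\tau(x_0+\xi)}{1-\beta\eta},\qquad v=\frac{\eta}{1-\beta\eta}.\tag{B.7}$$
Their coefficients are polynomials in $(\epsilon,\beta)$.

Let $\mathcal A$ be the set of $(\epsilon,\beta)$ for which the series
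$$1,\ v,\ \dots,\ v^n,\ g(P_0+p)$$
are linearly dependent. Dependence is the vanishing of all maximal minors of the array of coefficients. So $\mathcal A$ is an algebraic subset of $\mathbb C^2$.

Take a demand curve through $(x_0,P_0)$ with slope $h_0$, and put $\epsilon=1/h_0$ and $\beta=\sigma/h_0$. Along it, let $\xi=x-x_0$ and let $\eta$ be the increment of $f-c_0$. By (B.4), $h=h_0(1-\beta\eta)$. Hence (B.7) holds, and $1/h=\epsilon(1+\beta v)$. By (B.6), $(\epsilon,\beta)\in\mathcal A$.

Rotation lets $h_0$ range over an interval, so the projection of $\mathcal A$ on the $\epsilon$-axis is infinite. An algebraic subset of $\mathbb C^2$ with infinite projection contains an irreducible curve on which $\epsilon$ is nonconstant. Its projection therefore omits only finitely many points. Choose $(\epsilon_j,\beta_j)\in\mathcal A$ with $\epsilon_j\to0$. After passing to a subsequence, $\beta_j$ converges in $\mathbb C\cup\{\infty\}$.

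Suppose first that $\beta_j\to\infty$. Substitute $p=q/\beta_j$, and multiply $\eta$, $v$ and $g-g(P_0)$ by $\beta_j$. This preserves linear dependence. The rescaled system is (B.7) with $\beta$ replaced by one, and with $\epsilon_j/\beta_j$ as the numerator of $\xi'$. Coefficient by coefficient,
$$\beta_jv\to\frac q{1-q},\qquad \beta_j\big(g-g(P_0)\big)\to g'(P_0)\,q.$$
The minors vanish in the limit. Since powers of $q/(1-q)$ are linearly independent, $q$ must be a polynomial in $q/(1-q)$. This is impossible, because such polynomials are bounded as $q\to\infty$.

Hence $\beta_j$ has a finite limit $\beta$, and $(0,\beta)\in\mathcal A$. At that point $v=p/(1-\beta p)$. So $g$ is a polynomial in $p/(1-\beta p)$, and in particular it is rational.

**Step 4: Price is a polynomial in $1/h$.** We work in the field of meromorphic functions of $x\in X$. Fix $z\in U$. By (B.6) and Step 3, $h$ is algebraic over $\mathbb C(f)$. By (B.4), so is $c_0$. Since $c_0$ is nonconstant, $f$ is algebraic over $\mathbb C(c_0)$.

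By (B.3), two demand curves with the same $\sigma$ differ by $a+be^{-\sigma x}$. If $b\ne0$, then $e^{-\sigma x}$ is algebraic over $\mathbb C(c_0)$. If this happens for two values $\sigma$ and $\tilde\sigma$, then $e^{-\sigma x}$ and $e^{-\tilde\sigma x}$ are algebraically dependent. That forces $\sigma/\tilde\sigma$ to be rational, because distinct exponentials are linearly independent. Thus, for all but countably many values of $\sigma$, the demand curves sharing that value are vertical translates of one another.

Fix such a value. Its level set is a hypersurface in $U$, on which $z\mapsto(f,h)$ has rank at least one by rotation. The level set therefore contains curves $f+t$ for all $t$ in an interval. They share the function $u:=1/h$, and (B.6) gives
$$g(f+t)\in\operatorname{span}\{1,u,\dots,u^n\}.\tag{B.8}$$
These translates of $g$ span a finite-dimensional space. Distinct real translates of a rational function with a finite pole are linearly independent, as one sees from a pole with largest real part. So $g$ is a polynomial.

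Differentiating (B.8) $\deg g-1$ times in $t$ now shows that $f=\phi(u)$ for a nonconstant polynomial $\phi$.

**Step 5: Contradiction.** For the curve in Step 4, $dx=u\,df$. Together with (B.4), this gives
$$x=\chi(u),\qquad c_0=\phi(u)+\frac{\lambda^*}{u}-w^*,\tag{B.9}$$
where $\chi$ is a polynomial with $\chi'=u\phi'$, and $\lambda^*=1/\sigma\ne0$.

Lüroth's theorem states that every field strictly between $\mathbb C$ and $\mathbb C(u)$, or equal to the latter, is $\mathbb C(R)$ for a rational function $R(u)$. Apply it to $\mathbb C(x,c_0)$. On the Riemann sphere, $u=0$ is the only point at which $c_0$ is infinite and $x$ is finite, and it is a simple pole of $c_0$. The fiber of $R$ through $0$ is therefore that single point, with multiplicity one. So $R$ has degree one, and $\mathbb C(u)=\mathbb C(x,c_0)$.

Now take a second curve as in Step 4, with $\tilde\sigma\ne\sigma$ and $\tilde u=1/\tilde h$. Then $\mathbb C(\tilde u)=\mathbb C(x,c_0)=\mathbb C(u)$, so $\tilde u$ is a Möbius function of $u$. This map fixes $\infty$, which is the only pole of $x$. It also fixes $0$, which is the only other pole of $c_0$.

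Hence $\tilde u=au$ for a constant $a\neq0$. It follows that $\tilde h=h/a$ and $\tilde f=f/a+\text{const}$. The two expressions for $c_0$ in (B.9) become
$$\phi(u)+\frac{\lambda^*}{u}=\frac{\phi(u)}a+\frac{\tilde\lambda^*}{au}+\text{const}.$$
Since $\phi$ is nonconstant, $a=1$. Then $\tilde\lambda^*=\lambda^*$, which contradicts $\tilde\sigma\ne\sigma$. ∎

### Proof of Corollary 1

Part (i) holds because every scale in Theorem 4.2 is rational.

For part (ii), the linear model satisfies Assumption 2, and $c_0=\theta_1e^x$ appears in none of the three cases.

In the log-linear model, $c_0=0$ and $c_1=Q^{\theta_1}$. Thus $y=\alpha_1m$, so $\lambda^*=-\alpha_1$, and $1/m$ is proportional to $P^{\alpha_1\theta_1-1}$. Suppose $g(P)$ has a finite factor structure. By Lemma 1, for all but finitely many $\alpha_1$, the function $g$ is a nonconstant polynomial in $P^{\alpha_1\theta_1-1}$.

Distinct real powers of $P$ are linearly independent, so the exponents appearing in $g$ are uniquely determined. Each must be an integer multiple of $\alpha_1\theta_1-1$. Since $\theta_1\neq0$, this allows only countably many values of $\alpha_1$, which is a contradiction. ∎
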